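# Last-Layer Batch Normalization Squares the Pathological Sharpness of Deep ReLU Networks in the Ordered Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

In a random neural network of width $M$, the largest eigenvalue $\lambda_{max}$ of the Fisher information matrix is typically of order $M$. At fixed depth, batch normalization in the last layer alleviates this pathological sharpness. We show that depth can reverse the effect. For ReLU networks with biases in the ordered phase, and a batch size proportional to the width, the normalized network of depth $L$ has $\lambda_{max}=M^{\min\{L/L_*,2\}+o(1)}$, where $L_*$ is an explicit multiple of $\log M$. Beyond depth $2L_*$, the sharpness is of order $M^2$ for every batch size of at least three. For large batches, the rescaled eigenvalues then follow an explicit Poisson process, and each leading eigenvector is the mean gradient of one hidden unit. Infinite-width theory thus fails for this matrix already at logarithmic depth. In contrast, tanh networks keep the alleviation, although their output variance decays at the same rate.

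## 1 Introduction

Normalization is a standard component of deep neural networks (DNNs). Batch normalization permits large learning rates [1], and this benefit has been attributed to a smoother loss landscape [2]. Experiments suggest that normalizing only the final layer already provides much of it [3].

Wide DNNs with random weights allow such observations to be quantified through the Fisher information matrix (FIM). Karakida, Akaho and Amari found that its largest eigenvalue grows linearly with the width [4]. They then traced this *pathological sharpness* to the mean gradient of the output, and showed that last-layer batch normalization alleviates it [5]. In their analysis the depth is fixed, the alleviation comes from subtracting the mean, and dividing by the standard deviation only changes a constant.

That constant depends on the depth. In the ordered phase [6, 7], different inputs approach each other exponentially fast as they propagate, and so do their gradients. The normalized FIM is therefore a ratio of two vanishing quantities. Does a single normalization layer still flatten the landscape when the network below it is deep?

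We find that the answer depends on the activation function. For ReLU, the normalization helps up to a depth $L_*\propto\log M$, harms beyond it, and eventually raises the sharpness from order $M$ to order $M^2$ (Theorem 3.1). In this last regime we obtain the limit law of the spectrum (Theorem 3.2) and the leading eigenvectors (Theorem 3.3). For tanh, the alleviation persists at every logarithmic depth (Theorem 4.1). Depth and width grow together in all these results, and none uses the gradient independence assumption.

## 2 Preliminaries

### 2.1 Model architecture

We use the network of [5] with $M$ inputs, $L-1$ hidden layers of width $M$, and one linear output $u^L$:
$$u^l=W^lh^{l-1}+b^l,\qquad h^l=\phi(u^l),\qquad h^0=x .$$
The weights $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/M)$, biases $b_i^l\sim\mathcal N(0,\sigma_b^2)$ and inputs $x(1),\dots,x(T)\sim\mathcal N(0,I_M)$ are independent. We write $\nabla$ for the gradient in all weights and biases, $\mathrm E$ for the average over the $T$ samples, and $\mathbb E$ for expectation. The normalized output is
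$$f(t)=\frac{u^L(t)-\mu}{\sigma},\qquad \mu=\mathrm E[u^L],\qquad \sigma^2=\mathrm E[(u^L-\mu)^2].$$
The event $\sigma=0$ has vanishing probability in all our statements.

### 2.2 Order parameters and the ordered phase

Set $q_1=\sigma_w^2+\sigma_b^2$ and $v_1=\sigma_w^2$. For a centered Gaussian pair $(u,u')$ with variances $q_l$ and covariance $q_l-v_l$, put
$$q_{l+1}=\sigma_w^2\,\mathbb E\,\phi(u)^2+\sigma_b^2,\qquad v_{l+1}=\tfrac12\sigma_w^2\,\mathbb E(\phi(u)-\phi(u'))^2 .$$
In the notation of [5], $q_l=q_t^l$ and $v_l=q_t^l-q_{st}^l$. Thus $v_l$ is the infinite-width variance of a pre-activation across inputs. For ReLU set $\chi=\sigma_w^2/2$. For tanh set $\chi=\sigma_w^2\,\mathbb E\,\phi'(\sqrt{q_*}z)^2$, where $q_*=\lim q_l$ and $z\sim\mathcal N(0,1)$.

**Assumption 2.1.** *The constants $\sigma_w,\sigma_b>0$ are fixed and $\chi<1$. As $M\to\infty$, the depth satisfies $L\to\infty$ and $L/M\to0$.*

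For ReLU with biases, $\chi<1$ is exactly the condition for $q_l$ to stay bounded, and then $q_l\to q_*=\sigma_b^2/(1-\chi)$. We define
$$L_*=\frac{\log M}{\log(1/\chi)},\qquad y_l=M\sqrt{v_l/q_l}.$$
For ReLU, $v_l/\chi^l$ has a positive limit (Lemma A.1), so $y_l\asymp\chi^{(l-2L_*)/2}$.

We write $o_P$ and $O_P$ for orders in probability, and $X\asymp_PY$ when both $X/Y$ and $Y/X$ are $O_P(1)$.

### 2.3 Pathological sharpness at fixed depth

The FIM is $F=\mathrm E[\nabla f\nabla f^\top]$, with eigenvalues $\lambda_{max}=\lambda_1\ge\lambda_2\ge\cdots$. Let $U$ have columns $\nabla u^L(t)$, and view $f$ as a vector in $\mathbb R^T$. Differentiating through $\mu$ and $\sigma$ gives
$$F=\frac{U\Pi U^\top}{T\sigma^2},\qquad \Pi=G-\frac{ff^\top}{T},\qquad G=I-\frac{\mathbf 1\mathbf 1^\top}{T}. \tag{1}$$
Both $G$ and $\Pi$ are orthogonal projections. The FIM without normalization is $UU^\top/T$, and with mean subtraction alone it is $UGU^\top/T$.

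For fixed $L$, the un-normalized FIM has largest eigenvalue of order $M$ [4]. For fixed $L$ and $T\asymp M$, and under gradient independence, [5] obtains
$$\operatorname{tr}F\sim\kappa M/\sigma^2,\qquad \lambda_{max}=O(\sqrt M). \tag{2}$$
Here $\kappa$, written $\alpha(\kappa_1-\kappa_2)$ in [5], is the difference between the diagonal and off-diagonal entries of $\lim_M U^\top U/M$.

## 3 Return of pathological sharpness in ReLU networks

### 3.1 Dependence on depth

**Theorem 3.1.** *Let $\phi$ be the ReLU, let Assumption 2.1 hold, and let $T\asymp M$. Then*
$$\lambda_{max}=M^{\min\{L/L_*,\,2\}+o_P(1)} .$$
*Without normalization, the largest eigenvalue is $(\Theta+o_P(1))M$, where $\Theta=q_*/(2(1-\chi))$. With mean subtraction alone, it is at most $M^{o_P(1)}$.*

Supplementary Material C gives the proof. The normalization lowers the exponent of the sharpness when $L/L_*<1$ and raises it when $L/L_*>1$. These depths are small: $\sigma_w^2=1$ and $M=1024$ give $L_*=10$.

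The mechanism is informally as follows. Call a unit *split* if it is active on some samples and inactive on others. In layer $l$, a pre-activation has a mean of order $1$ and varies by about $\sqrt{v_l}$, so roughly $y_l$ units are split.

A unit-length parameter direction can shift one pre-activation at rate $\sqrt M$. If the unit is split, only part of the batch responds, and mean subtraction cannot cancel the response. The upper layers multiply it by about $\sqrt{\chi^{L-l}/M}$, and the normalization divides it by $\sqrt{v_L}$. Each split unit therefore produces an eigenvalue of order $1/v_l$.

The deepest split units dominate. They run out where $y_l\approx1$, that is, at $l\approx2L_*$, and there $1/v_l\approx M^2$.

### 3.2 Poisson statistics beyond depth $2L_*$

Let $\Phi$ be the standard normal distribution function. For each $l=1,\dots,L-1$, take an independent Poisson process of points $a\in\mathbb R$ with rate $y_l/\sqrt{2\pi}$. Give each point an independent mark $\xi\sim\mathcal N(0,1)$ and the weight
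$$\omega=\frac{\xi^2\,\Phi(a)\Phi(-a)}{(1-\chi)\,y_l^2}. \tag{3}$$
Let $\omega_1\ge\omega_2\ge\cdots$ list all the weights. A point $a$ represents a unit that is active on a fraction $\Phi(a)$ of the inputs.

**Theorem 3.2.** *Let $\phi$ be the ReLU, let Assumption 2.1 hold, and let $L-2L_*$ be bounded below.*

*(i) For every sequence of batch sizes $T\ge3$, we have $\lambda_{max}\asymp_PM^2$ and $\operatorname{tr}F\asymp_PM^2$.*

*(ii) If $T\to\infty$, at any rate, then for every bounded continuous function $\Psi$ on $\ell^1$,*
$$\mathbb E\,\Psi\big((\lambda_k/M^2)_{k\ge1}\big)-\mathbb E\,\Psi\big((\omega_k)_{k\ge1}\big)\to0 .$$
*In particular, $\mathbb P(\lambda_{max}\le xM^2)=e^{-\Lambda(x)}+o(1)$ for each $x>0$, where*
$$\Lambda(x)=\sqrt{\frac2\pi}\sum_{l=1}^{L-1}y_l\int_{\mathbb R}\Phi\left(-y_l\sqrt{\frac{(1-\chi)x}{\Phi(a)\Phi(-a)}}\right)da .$$

The proof is in Supplementary Material B. By (i), one eigenvalue carries a non-vanishing share of the trace. Neither a larger batch nor a rescaled output can remove this distortion.

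Suppose that $L-2L_*\to\infty$. Every subsequential limit of $\Lambda$ is then a sum over a two-sided geometric progression, so it satisfies $\Lambda(x/\chi)=\sqrt\chi\,\Lambda(x)$. The limiting sharpness is thus random, with a tail of order $x^{-1/2}$ and infinite mean.

The fixed-depth formula (2) cannot be continued into this regime. Layer $L-1$ alone contributes order $\sqrt{v_{L-1}}$ to $\kappa$, so (2) would give a trace of order at least $M\chi^{-L/2}$. This exceeds the true order $M^2$ by a factor that grows exponentially in $L-2L_*$.

### 3.3 Eigenspace of the largest eigenvalues

Without normalization, the sharp direction is $\mathrm E[\nabla u^L]$ [5]. The new sharp directions have the same form, with a hidden unit in place of the output.

**Theorem 3.3.** *In the setting of Theorem 3.2(ii), fix $k\ge1$ and $\varepsilon>0$. There is a constant $n$ such that, for large $M$, the following holds with probability at least $1-\varepsilon$. The $k$-th eigenvector of $F$ is within angle $\varepsilon$ of the line spanned by $\mathrm E[\nabla u_i^l]$, for some hidden unit with $|l-2L_*|\le n$.*

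See Supplementary Material B.4. The responsible layer stays near $2L_*$ even when $L$ is almost as large as $M$.

### 3.4 Consequence for learning rates

For the squared loss and the model linearized at initialization, gradient descent is stable only for learning rates up to $2/\lambda_{max}$. Beyond depth $2L_*$, last-layer normalization lowers this threshold from order $1/M$ to order $1/M^2$. The threshold also varies between random seeds by factors that do not shrink with the width.

## 4 Persistence of the alleviation in tanh networks

One might suspect that dividing by an exponentially small $\sigma$ always causes an explosion. The next result shows that it does not.

**Theorem 4.1.** *Let $\phi=\tanh$, let Assumption 2.1 hold, and let $T\asymp M$ and $L=O(\log M)$. Then*
$$\sigma^2=\chi^LM^{o_P(1)}\qquad\text{and}\qquad\lambda_{max}\le M^{o_P(1)} .$$

Supplementary Material D contains the proof. Because $\phi'$ is Lipschitz, the gradients of different samples approach each other as fast as the outputs do, and the two decays cancel in (1). At $L\approx2L_*$, ReLU and tanh networks with the same $\chi$ therefore differ in sharpness by a factor of at least $M^{2-o_P(1)}$.

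## 5 Related work

**Normalization and sharpness.** The FIM has the same non-zero spectrum as the neural tangent kernel (NTK). Jacot et al. [8] showed that normalizing the last hidden layer controls the constant mode of the NTK. Fan and Wang [9] bounded its norm for $T\asymp M$, at fixed depth and for smooth centered activations. Exponential growth with depth is known when normalization is repeated through the network, both at random initialization [10] and for constructed weights [11]. Here a single normalization causes the growth, and finite width stops it.

**Depth and finite width.** Xiao et al. [12] and Hayou et al. [13] computed depth asymptotics of the NTK after sending the width to infinity, and distinguished smooth activations from ReLU. That order of limits cannot detect the saturation at $M^2$ or the Poisson law. In joint limits, the fluctuations of the diagonal NTK entries are governed by $L/M$ [14], and they vanish in the ordered phase for networks with zero initial biases [15]. Normalization magnifies small differences between entries, which explains why a much shorter depth scale appears here.

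**Activation patterns.** Luther and Seung [16] observed that the decay of the sample variance leaves most deep ReLU units always on or always off. Counting sign changes through the density of pre-activations at zero is familiar from Hanin and Rolnick [17]. The sign symmetry in Lemma A.2 is taken from Hanin and Nica [18]. Poisson statistics produced by a few dominant contributions are known for heavy-tailed random matrices [19]. In our model all weights are Gaussian, and the heavy tail comes from the position of the last split unit.

## 6 Discussion

In deep ordered ReLU networks, the two operations in last-layer batch normalization have opposite effects. Subtracting the mean removes the sharp direction of the output, while dividing by the standard deviation magnifies the sharp directions of individual hidden units. We analyzed the exact normalization of [5]. If $\sigma^2$ is replaced by $\sigma^2+\epsilon$, as in software implementations, the FIM is at most $UGU^\top/(T\epsilon)$. Theorem 3.1 then caps the sharpness at $M^{o_P(1)}/\epsilon$, so the stabilizing constant acts as a bound on curvature.

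Our results concern random initialization. The sharp directions depend on units that are close to switching, so nonlinear training may depart quickly from its linearization. We also leave open the cases $\sigma_b=0$, $\chi\ge1$ and $L\asymp M$.

## References

1. S. Ioffe, C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. ICML, 2015.
2. S. Santurkar, D. Tsipras, A. Ilyas, A. Madry. How does batch normalization help optimization? NeurIPS, 2018.
3. J. Bjorck, C. Gomes, B. Selman, K. Weinberger. Understanding batch normalization. NeurIPS, 2018.
4. R. Karakida, S. Akaho, S. Amari. Universal statistics of Fisher information in deep neural networks: mean field approach. AISTATS, 2019.
5. R. Karakida, S. Akaho, S. Amari. The normalization method for alleviating pathological sharpness in wide neural networks. NeurIPS, 2019.
6. B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
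7. S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
8. A. Jacot, F. Gabriel, F. Ged, C. Hongler. Order and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts. arXiv:1907.05715.
9. Z. Fan, Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. NeurIPS, 2020.
10. G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz. A mean field theory of batch normalization. ICLR, 2019.
11. A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, P. Jaillet. On Lipschitz explosion in deep neural networks with normalization. arXiv:2611.08775.
12. L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.
13. S. Hayou, A. Doucet, J. Rousseau. Mean-field behaviour of neural tangent kernel for deep neural networks. arXiv:1905.13654.
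14. B. Hanin, M. Nica. Finite depth and width corrections to the neural tangent kernel. ICLR, 2020.
15. M. Seleznova, G. Kutyniok. Neural tangent kernel beyond the infinite-width limit: effects of depth and initialization. ICML, 2022.
16. K. Luther, H. S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942.
17. B. Hanin, D. Rolnick. Complexity of linear regions in deep networks. ICML, 2019.
18. B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. Commun. Math. Phys. 376, 2020.
19. A. Soshnikov. Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails. Electron. Commun. Probab. 9, 2004.
20. E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab. 22, 2009.
21. J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
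22. J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 2015.
23. Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math. 50, 1985.
24. G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
25. Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

# Supplementary Materials

## A Basic estimates

### A.1 Notation and standard inequalities

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the Euclidean, operator, Frobenius and $L^p$ norms, and $\circ$ for the entrywise product. Constants $c,C$ may depend on $\sigma_w,\sigma_b$. The notation $X=O_*(a)$ means that $\|X\|_p\le C_pa$ for every $p$ and all large $M$, uniformly over samples, units and layers $l\le M$. Such bounds multiply, by Hölder's inequality.

We use the following facts.

**(F1)** If $p\ge2$ and $\mathbb E[N\mid X]=0$, then $\|X+N\|_p^2\le\|X\|_p^2+(p-1)\|N\|_p^2$ [20]. Hence an average of $M$ conditionally i.i.d. copies of $Y$ is within $C_p\|Y\|_p/\sqrt M$ of its conditional mean in $L^p$.

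**(F2)** A non-negative quadratic form $Y$ in a centered Gaussian vector satisfies $\|Y\|_p\le C_p\mathbb EY$ and $\mathbb P(Y<\varepsilon\mathbb EY)\le\sqrt{e\varepsilon}$.

**(F3)** For independent positive semidefinite $d\times d$ matrices $Y_i$ [21],
$$\Big(\mathbb E\Big\|\sum Y_i\Big\|\Big)^{1/2}\le\Big\|\sum\mathbb EY_i\Big\|^{1/2}+\big(C\log(2d)\,\mathbb E\max\|Y_i\|\big)^{1/2}.$$
If $\|Y_i\|\le R$, then $\|\sum Y_i\|\le(1+\varepsilon)\|\sum\mathbb EY_i\|+x$ except with probability $de^{-c_\varepsilon x/R}$ [22].

**(F4)** For fixed $d_1\times d_2$ matrices $X_i$ and independent standard normal $z_i$ [22],
$$\mathbb E\Big\|\sum z_iX_i\Big\|^2\le C\log(d_1+d_2)\Big(\Big\|\sum X_i^\top X_i\Big\|+\Big\|\sum X_iX_i^\top\Big\|\Big).$$

**(F5)** If $Z$ is a standard Gaussian matrix with $n$ rows, then $\|ZX\|$ has $L^p$ norm at most $(\sqrt n+C_p)\|X\|+\|X\|_F$. This is Gordon's bound [23] combined with Gaussian concentration.

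**(F6)** Let $x\sim\mathcal N(0,I_M)$, and let $\varphi$ be vector-valued and locally Lipschitz with polynomially bounded derivative. The inequalities of Poincaré and Pisier [24] give $\|\operatorname{Cov}\varphi\|\le\mathbb E\|\partial_x\varphi\|^2$ and $\mathbb E|\varphi-\mathbb E\varphi|^{2p}\le C_pM^p\,\mathbb E\|\partial_x\varphi\|^{2p}$.

We add an independent reference input $x(0)$, which is not in the batch. Let $\mathcal F_l$ be generated by all inputs and the first $l$ layers. Write
$$u_i^l(t)=\zeta_i\cdot\tilde h(t),\qquad \tilde h(t)=\big(\sigma_wh^{l-1}(t)/\sqrt M,\ \sigma_b\big),$$
where the $\zeta_i\in\mathbb R^{M+1}$ are independent standard Gaussian vectors, independent of $\mathcal F_{l-1}$. The $i$-th row of $W^l$ is denoted by $w_i$. Define
$$Q_l(t)=|\tilde h(t)|^2\ge\sigma_b^2,\qquad V_l(s,t)=\tfrac12|\tilde h(s)-\tilde h(t)|^2,\qquad R_l(s,t)=Q_l(s)-Q_l(t).$$
Let $\vartheta_l(s,t)$ be the angle between $\tilde h(s)$ and $\tilde h(t)$, and let $\gamma_l=1-\cos\vartheta_l$. Their deterministic counterparts are given by $\bar\gamma_l=1-\cos\bar\vartheta_l=v_l/q_l\le1$.

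Let $D^l(t)$ be diagonal with entries $D_i^l(t)=\phi'(u_i^l(t))$, which we call gates. Put
$$B^{l,k}=D^lW^l\cdots D^{k+1}W^{k+1},\qquad g^l=(W^LB^{L-1,l})^\top,\qquad \delta^l=D^lg^l,$$
with $B^{k,k}=I$ and $\delta^L=1$. Finally, $J^l$ and $A^l=D^lJ^l$ are the parameter Jacobians of $u^l$ and $h^l$. Outside Section D, $\phi$ is the ReLU.

### A.2 Forward signals

**Lemma A.1.** *The ratio $v_l/\chi^l$ has a positive limit. For distinct samples,*
$$Q_l-q_l=O_*(M^{-1/2}),\qquad R_l=O_*(\sqrt{v_l/M}),$$
$$V_l/v_l-1=O_*(\sqrt{l/M}),\qquad \gamma_l/\bar\gamma_l-1=O_*(\sqrt{l/M}).$$

*Proof.* Define $\Gamma(1-\cos\vartheta)=(\sin\vartheta-\vartheta\cos\vartheta)/\pi$. Then $\Gamma'(\gamma)=\vartheta/\pi\le\sqrt{\gamma/2}\le1$. Put $S=\sqrt{Q_l(s)Q_l(t)}$. The arccosine formula [25] gives
$$\mathbb E[V_{l+1}\mid\mathcal F_{l-1}]=\chi\big(V_l-S\,\Gamma(\gamma_l)\big),\qquad v_{l+1}=\chi\big(v_l-q_l\Gamma(\bar\gamma_l)\big).$$
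So $v_{l+1}/(\chi v_l)$ lies in $[1-\sqrt{\bar\gamma_l/2},\,1]$. Since $\bar\gamma_l\le\min\{1,C\chi^l\}$, the product of these ratios has a positive limit.

The bounds on $Q_l$, $R_l$ and $V_l$ hold at $l=1$ by (F1). Next, $Q_{l+1}$ has conditional mean $\chi Q_l+\sigma_b^2$ and a fluctuation of $L^p$ norm at most $C_p\|Q_l\|_p/\sqrt M$. As $\chi<1$, this gives the bound on $Q_l$.

By (F1), $\|V_{l+1}\|_p^2\le\chi^2(1+C_p/M)\|V_l\|_p^2$. Hence $V_l=O_*(v_l)$, and also $\gamma_l\le V_l/\sigma_b^2=O_*(v_l)$. The inequality $|\phi(u)^2-\phi(u')^2|\le|u-u'|(|u|+|u'|)$ now gives $R_{l+1}=\chi R_l+O_*(\sqrt{v_l/M})$. The bound on $R_l$ follows because $\chi<\sqrt\chi$.

Put $e_l=V_l-v_l$ and $\Delta=\frac12(\sqrt{Q_l(s)}-\sqrt{Q_l(t)})^2=O_*(v_l/M)$. From $V_l=S\gamma_l+\Delta$ we get
$$S(\gamma_l-\bar\gamma_l)=e_l-\Delta-(S-q_l)\bar\gamma_l. \tag{S.1}$$
Write $\Gamma(\gamma_l)-\Gamma(\bar\gamma_l)=d\,(\gamma_l-\bar\gamma_l)$, where $d\in[0,1]$ and $d=O_*(\sqrt{v_l})$. Then
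$$\chi^{-1}\mathbb E[e_{l+1}\mid\mathcal F_{l-1}]=(1-d)e_l+d\Delta+(S-q_l)\big(d\bar\gamma_l-\Gamma(\bar\gamma_l)\big).$$
The last two terms are $O_*(v_l^{3/2}/\sqrt M)$. By (F1), $\rho_l=\|e_l\|_p/\chi^l$ satisfies
$$\rho_{l+1}^2\le\big(\rho_l+C_p\chi^{l/2}/\sqrt M\big)^2+C_p/M .$$
Thus $\rho_l\le C_p\sqrt{l/M}$, and (S.1) gives the last bound. ∎

### A.3 Jacobians

**Lemma A.2.** *Fix one input, and let $X$ be an $\mathcal F_k$-measurable matrix with $M$ rows.*

*(i) Given $\mathcal F_k$, the Gram matrix of $\chi^{-(l-k)/2}B^{l,k}X$ is a martingale in $l$. If $X$ has unit columns, its entries have variance at most $C(l-k)/M$.*

*(ii) $\mathbb E[\,|X^\top g^k|^2\mid\mathcal F_k]=2\chi^{L-k}\|X\|_F^2/M$.*

*(iii) $\|B^{l,k}\|=O_*\big((l-k+1)\chi^{(l-k)/2}\big)$.*

*(iv) $\|A^l\|=O_*(\sqrt M)$. Moreover, $|\nabla u_i^l|^2/M\to\Theta$ in probability as $l,M\to\infty$.*

*Proof.* The map $\zeta_i\mapsto-\zeta_i$ reverses the gate and preserves $w_iw_i^\top$. So the gate is a fair coin independent of $w_iw_i^\top$. For $\mathcal F_{l-1}$-measurable $Y$, it follows that $D^lW^lY$ and $\sigma_wZY/\sqrt M$ have Gram matrices with the same conditional law. Here $Z$ is standard Gaussian with a $\mathrm{Binomial}(M,1/2)$ number of rows.

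This proves the martingale property and (ii). By (F1) and (F2), each layer multiplies the $L^p$ norm of the squared Frobenius norm by at most $\chi(1+C_p/M)$. The normalized columns in (i) therefore have bounded fourth moments, and each martingale increment has variance at most $C/M$. We also obtain $\|B^{l,k}\|_F=O_*(\sqrt M\chi^{(l-k)/2})$.

The last bound proves (iii) when $l-k>\sqrt M$. Otherwise, let $\rho_l$ be the $L^p$ norm of $\chi^{-(l-k)/2}\|B^{l,k}\|$. Then (F5) gives $\rho_{l+1}\le(1+C_p/\sqrt M)\rho_l+C_p$, and (iii) follows.

The first part of (iv) follows from (iii) and
$$A^l(A^l)^\top=\sum_{k=1}^l(|h^{k-1}|^2+1)\,B^{l,k}(D^k)^2(B^{l,k})^\top. \tag{S.2}$$
For the second part, we use
$$|\nabla u_i^l|^2=|(A^{l-1})^\top w_i|^2+|h^{l-1}|^2+1. \tag{S.3}$$
Summing over the active units gives
$$\|A^l\|_F^2/M^2=\chi\|A^{l-1}\|_F^2/M^2+|h^{l-1}|^2/(2M)+O_*(M^{-1/2}).$$
Since $|h^{l-1}|^2/M\to q_*/2$, the left side tends to $\Theta/2$. The conditional mean of (S.3), divided by $M$, then tends to $\chi\Theta+q_*/2=\Theta$. Its conditional variance is at most $C\|A^{l-1}\|^4/M=O_*(M)$. ∎

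### A.4 Differences of gradients

We have $A^l(t)-A^l(0)=D^l(0)(J^l(t)-J^l(0))+(D^l(t)-D^l(0))J^l(t)$. Iterating gives the exact identity
$$\nabla u^L(t)-\nabla u^L(0)=\mathcal L(t)+\sum_{l=1}^{L-1}\mathcal K^l(t), \tag{S.4}$$
$$\mathcal K^l(t)=\sum_ig_i^l(0)\big(D_i^l(t)-D_i^l(0)\big)\nabla u_i^l(t).$$
The $W^l$ block of $\mathcal L(t)$ is $\delta^l(0)(h^{l-1}(t)-h^{l-1}(0))^\top$, and its bias blocks vanish.

**Lemma A.3.** *For $m\in\{0,4\}$,*
$$\mathbb E\Big[\mathbf 1\{D_i^l(t)\ne D_i^l(0)\}\,|\nabla u_i^l(t)|^2\,|u_i^l(t)-u_i^l(0)|^m\Big]\le CMv_l^{(m+1)/2}. \tag{S.5}$$
*Consequently,*
$$\mathbb E|\mathcal L(t)|^2\le CLMv_L,\qquad \mathbb E|\mathcal K^l(t)|^2\le CM^2v_L/y_l, \tag{S.6}$$
$$\mathbb E|\nabla u_i^l(t)-\nabla u_i^l(0)|^2\le CM\chi^{l/2}\qquad(l\le L). \tag{S.7}$$

*Proof.* Condition on $\mathcal F_{l-1}$, and let $\zeta_\parallel$ be the projection of $\zeta_i$ onto a plane containing $\tilde h(0)$ and $\tilde h(t)$. The gates differ with probability $\vartheta_l/\pi=O_*(\sqrt{v_l})$. This event depends only on the direction of $\zeta_\parallel$, so it is independent of $(|\zeta_\parallel|,|\zeta_i|)$. We also have
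$$|u_i^l(t)-u_i^l(0)|^2\le2V_l|\zeta_\parallel|^2,\qquad|\nabla u_i^l|^2\le\sigma_w^2\|A^{l-1}\|^2|\zeta_i|^2/M+|h^{l-1}|^2+1.$$
Together with Lemmas A.1 and A.2, these prove (S.5).

Lemma A.2(ii) gives $\mathbb E[\,|\delta^l|^2\mid\mathcal F_{l-1}]=\chi^{L-l}$, and hence the bound on $\mathcal L$. Combined with (S.5), it also gives $\mathbb E|\mathcal K^l|^2\le CM\chi^{L-l}\sqrt{v_l}$, which is the second bound in (S.6).

Summing $L^2$ norms in (S.4) proves (S.7) for the output, at any depth up to $M$. A hidden pre-activation is itself the output of a network of depth $l$. ∎

### A.5 The normalizing layer

**Lemma A.4.** *If $T$ is fixed, then $Gu^L/\sqrt{v_L}$ converges in law to $\mathcal N(0,G)$. If $T\to\infty$, then $\sigma^2/v_L\to1$ in probability, and $|\Pi e-Ge|=o_P(\sqrt T)$ for any $\mathcal F_{L-1}$-measurable $e\in\{0,1\}^T$.*

*Proof.* Given $\mathcal F_{L-1}$, the vector $Gu^L$ is centered Gaussian with covariance
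$$\Sigma=-GV_LG=v_LG+G\mathcal EG,$$
where $\mathcal E_{st}=(v_L-V_L(s,t))\mathbf 1\{s\ne t\}$. Lemma A.1 and $L=o(M)$ give $\|\mathcal E\|_F=o_P(Tv_L)$. This settles the case of fixed $T$.

Let $T\to\infty$. Since $\mathcal E$ has zero diagonal, $|\operatorname{tr}G\mathcal EG|\le\|\mathcal E\|_F$. Hence $\operatorname{tr}\Sigma/(Tv_L)\to1$ and $\|\Sigma\|_F/(Tv_L)\to0$. Chebyshev's inequality yields $\sigma^2/v_L\to1$ and $f\cdot e/T\to0$. ∎

## B Proofs of Theorems 3.2 and 3.3

It suffices to argue along a further subsequence of any given subsequence. With $l_M=\lfloor2L_*\rfloor$, we may therefore assume that $y_{l_M}$ converges, and that each of $T$ and $L-l_M$ is constant or tends to infinity. The numbers $y_{l_M+m}$, for fixed integers $m<L-l_M$, then converge to a geometric progression $\mathcal Y$ of ratio $\sqrt\chi$.

Fix a large $K$ with $K,K^{-4}\notin\mathcal Y$. Call a unit $j=(l,i)$ *critical* if
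$$K^{-4}\le y_l\le K\qquad\text{and}\qquad|u_i^l(0)|\le K\sqrt{v_l/y_l}. \tag{S.8}$$
Critical units lie within $C_K$ layers of $2L_*$. Since $Q_l\ge\sigma_b^2$, the second condition has probability at most $CK\sqrt{y_l}/M$ given $\mathcal F_{l-1}$. So the set $\mathcal C$ of critical units has bounded expected size. Write $g_j=g_i^l(0)$ and $D_j=(D_i^l(t))_{t=1}^T$, and define
$$U_K=\sum_{j\in\mathcal C}g_j\,\nabla u_j(0)\,D_j^\top .$$

### B.1 Reduction to the critical units

We claim that there is an event $\Omega_K$ of probability at least $1-C/K$ such that, uniformly in $T$,
$$\mathbb E\big[\mathbf 1_{\Omega_K}\|(U-U_K)G\|_F^2\big]\le\big(C/K+o(1)\big)\,TM^2v_L. \tag{S.9}$$
Since $G$ removes terms that do not depend on $t$, we can use (S.4). We measure mean squares in units of $M^2v_L$, and sum over layers by the triangle inequality in $L^2$.

By (S.6), $\mathcal L$ contributes $O(L/M)$, and the layers with $y_l>K$ together contribute $O(1/K)$.

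Next consider units with $y_l\le K$ that violate the second condition in (S.8). If the gate of such a unit changes, then $|u_i^l(t)-u_i^l(0)|^4\ge K^4v_l^2/y_l^2$. By (S.5) with $m=4$ and Lemma A.2(ii), these units contribute $O(y_l/K^4)$ in layer $l$, and $O(K^{-3})$ in total.

Let $\Omega_K$ be the event that no unit with $y_l<K^{-4}$ satisfies the second condition. Its complement has probability at most $\sum_{y_l<K^{-4}}CK\sqrt{y_l}\le C/K$. On $\Omega_K$, only the critical units remain.

It remains to replace $\nabla u_j(t)$ by $\nabla u_j(0)$. Given $\mathcal F_{l-1}$, their difference is affine in $\zeta_i$. Criticality restricts one coordinate of $\zeta_i$ to a symmetric interval, which keeps its mean at zero and does not increase its covariance. Hence (S.7) gives
$$\mathbb E\sum_{j\in\mathcal C}|\nabla u_j(t)-\nabla u_j(0)|^2\le C_K. \tag{S.10}$$
By Lemma A.2(ii), the replacement costs at most $C_K/M$. This proves (S.9).

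### B.2 Gates of the critical units

Fix $n$, and fix a layer with $y_l\to y\in\mathcal Y$. Given $\mathcal F_{l-1}$, the vectors with coordinates
$$r_i=u_i^l(0)/\sqrt{v_l},\qquad \big(u_i^l(t)-u_i^l(0)\big)/\sqrt{v_l}\quad(1\le t\le n)$$
are i.i.d. Gaussian. The density of $r_i$, multiplied by $M$, tends to $y/\sqrt{2\pi}$ locally uniformly, in probability.

By Lemma A.1, the unscaled differences have covariances
$$V_l(s,0)+V_l(t,0)-V_l(s,t)=v_l\big(1+\mathbf 1\{s=t\}+o_P(1)\big).$$
Their covariances with $u_i^l(0)$ are $R_l(t,0)/2-V_l(t,0)=o_P(\sqrt{v_l})$. So, conditionally on a bounded value of $r_i$, the scaled differences converge in law to $(z_t-z_0)_{t\le n}$, with independent standard normal $z_t$.

The Poisson limit for i.i.d. arrays now applies. The critical units of the layer converge to a Poisson process of rate $y/\sqrt{2\pi}$ on $|r|\le K/\sqrt y$. Each point has its own independent variables $z_t$, and its gates are
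$$D_j(t)=\mathbf 1\{a+z_t>0\},\qquad a=r-z_0 .$$
The limiting conditional law is deterministic, so different layers are independent in the limit.

Suppose that $T\to\infty$. Given the parameters and $x(0)$, the set $\mathcal C$ is fixed and the vectors $(D_j(t))_{j\in\mathcal C}$ are i.i.d. in $t\geq1$. Their empirical covariances over $n$ and over $T$ samples therefore differ entrywise by $O(n^{-1/2})$ in mean. Letting $M\to\infty$ and then $n\to\infty$, we obtain, jointly with the point process,
$$\big(D_j^\top GD_{j'}/T\big)_{j,j'\in\mathcal C}\ \Rightarrow\ \operatorname{diag}\big(\Phi(a_j)\Phi(-a_j)\big). \tag{S.11}$$
By Lemma A.4, the same holds with $\Pi$ in place of $G$.

### B.3 Gradients and backward signals of the critical units

Condition on $\mathcal F_{l-1}$ and $u^l(0)$. This determines the critical units of layer $l$ and fixes only one coordinate of each $\zeta_i$. Resampling that coordinate shows that their weight rows satisfy $|w_i-\tilde w_i|=O_P(M^{-1/2})$. Here the $\tilde w_i\sim\mathcal N(0,\sigma_w^2I/M)$ are independent of each other and of the conditioning. By Lemma A.2(iv), using $\tilde w_i$ changes $\nabla u_i^l(0)$ by $O_P(1)$.

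Let $Y$ be the gradient of another critical unit in the same or a lower layer. It is conditionally independent of $\tilde w_i$, and it has no component on the parameters $(w_i,b_i^l)$. Hence
$$\nabla u_i^l(0)\cdot Y=\tilde w_i^\top A^{l-1}(0)Y+O_P(\sqrt M)=O_P(\sqrt M).$$
Together with Lemma A.2(iv), this gives
$$\big(\nabla u_j(0)\cdot\nabla u_{j'}(0)/M\big)_{j,j'\in\mathcal C}=\Theta I+o_P(1). \tag{S.12}$$

For $j=(l,i)$ and $m\ge l$, put $p_j^m=\chi^{-(m-l)/2}B^{m,l}(0)e_i$, where $e_i$ is the $i$-th basis vector. If $j'$ lies in a lower layer, then
$$|p_j^l\cdot p_{j'}^l|\le\chi^{-1/2}|w_i\cdot p_{j'}^{l-1}|=O_P(M^{-1/2}).$$
Distinct units of the same layer start out orthogonal. Since $L=o(M)$, Lemma A.2(i) shows that the vectors $p_j^{L-1}$ have Gram matrix $I+o_P(1)$. The row $W^L$ is independent of $\mathcal F_{L-1}$, so
$$g_j=\xi_j\sqrt{2\chi^{L-l}/M}, \tag{S.13}$$
where the conditional law of $(\xi_j)$ given $\mathcal F_{L-1}$ tends to that of independent standard normals.

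### B.4 Eigenvalues and eigenvectors

*Proof of Theorem 3.2(ii).* By (S.11)–(S.13), the rank-one terms of $U_K\Pi$ are asymptotically orthogonal on both sides. By Lemma A.4, the squared singular values of $U_K\Pi/(M\sigma\sqrt T)$ thus have the same limit law as
$$\frac{2\chi^{L-l}\xi_j^2}{M}\cdot\frac{\Theta M\,\Phi(a_j)\Phi(-a_j)}{M^2v_L}.$$
Since $v_L/(\chi^{L-l}v_l)\to1$ and $2\Theta/q_*=1/(1-\chi)$, these are the weights (3).

As $K\to\infty$, the restrictions on $y$ and $r$ disappear. The independent shifts $a=r-z_0$ preserve a homogeneous Poisson process. We thus exhaust the process (3) with layers indexed by $\mathcal Y$.

In that process, the layers with $y>K$ have expected total weight $O(1/K)$. For the layers with $y<\varepsilon$, the inequality $\min\{\omega,1\}\le\omega^{1/4}$ gives $\mathbb E\sum\min\{\omega,1\}\le C\sqrt\varepsilon$. Each single layer has finite expected weight. So the weights are almost surely summable, and the truncations converge in $\ell^1$. The same bounds hold uniformly for the process built from $(y_l)_{l<L}$, and the law of each layer depends continuously on $y$. That process therefore has the same limit.

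Ordered singular values are $1$-Lipschitz from the Frobenius norm to $\ell^2$. Since $\Pi=G\Pi$, the bound (S.9) lets us take $M\to\infty$ and then $K\to\infty$ for the singular values of $U\Pi/(M\sigma\sqrt T)$. Squaring gives convergence of $(\lambda_k/M^2)$ in $\ell^1$.

Finally, $\Lambda(x)$ is the mean number of weights above $x$, and the largest limiting weight has no atoms. ∎

*Proof of Theorem 3.3.* The limiting weights are almost surely positive and distinct. For large $K$, the largest $k+1$ of them belong to the truncation with probability close to one. By (S.11) and (S.12), the corresponding left singular vectors of $U_K\Pi$ align with the vectors $\nabla u_j(0)$. The Davis–Kahan theorem and (S.9) transfer this to $F$. By (S.10), $\mathrm E[\nabla u_j]-\nabla u_j(0)=O_P(1)$, while $|\nabla u_j(0)|\asymp_P\sqrt M$. ∎

*Proof of Theorem 3.2(i).* Only fixed $T\ge3$ remains. Lemma A.4 gives $\sigma^2\asymp_Pv_L$. Then (S.9), (S.12) and (S.13) give $\operatorname{tr}F=O_P(M^2)$.

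The limit of $f$ almost surely has distinct coordinates. A non-constant vector in the span of $\mathbf 1$ and that limit takes at least three values. Hence the minimum of $|\Pi e|$ over non-constant $e\in\{0,1\}^T$ has a positive limit in law.

By B.2, for large $K_0$ some $K_0$-critical unit $j$ has non-constant $D_j$, with probability close to one. For every $K\ge K_0$, (S.12) gives
$$\|U_K\Pi\|\ge(1-o_P(1))\,|g_j|\sqrt{\Theta M}\,|\Pi D_j| .$$
Divided by $M\sqrt{v_L}$, the right side is bounded away from zero in probability, by a bound that does not depend on $K$. Taking $K$ large in (S.9) gives $M^2/\lambda_{max}=O_P(1)$. ∎

## C Proof of Theorem 3.1

By (S.7), $\|U-\nabla u^L(0)\mathbf 1^\top\|_F^2/T=O_P(M\chi^{L/2})$. With Lemma A.2(iv), this proves the un-normalized statement. If $L-2L_*$ is bounded below, it also proves the statement on mean subtraction, and Theorem 3.2 gives the remaining one.

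Passing to subsequences, we may thus assume that $L-2L_*\to-\infty$. In particular, $L=O(\log M)$. All bounds $M^{o(1)}$ below are uniform in $l\le L$.

### C.1 Upper bound

Let $\varphi$ be as in (F6), with polynomially many coordinates, and let $[\varphi]$ have columns $\varphi(x(t))$. Apply (F3) to the outer products of the vectors $\varphi(x(t))-\mathbb E\varphi$, and bound the maximum by the $p$-th moments. For $T\asymp M$ and every $p\ge1$, (F6) then gives
$$\mathbb E_x\|[\varphi]G\|^2\le C_pM^{1+1/p}\log M\,\big(\mathbb E_x\|\partial_x\varphi\|^{2p}\big)^{1/p}. \tag{S.14}$$

Put $H_l(s,t)=h^{l-1}(s)\cdot h^{l-1}(t)/M$. The maps $h^{l-1}/\sqrt M$ and $\tilde h/|\tilde h|$ have input derivatives of norm at most $C\|B^{l-1,0}\|/\sqrt M$. Their Gram matrices are $H_l$ and $\mathbf 1\mathbf 1^\top-\gamma_l$. So (S.14) and Lemma A.2(iii) give
$$\mathbb E\|GH_lG\|+\mathbb E\|G\gamma_lG\|\le M^{o(1)}\chi^l. \tag{S.15}$$

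Call a $T\times T$ matrix *negligible* if its diagonal entries are $O_*(1)$ and its other entries are $O_*(1/M)$. Its expected norm is at most $M^{o(1)}$, as one sees by using the Frobenius norm off the diagonal.

**Angles.** Let $\psi(\gamma)=\arccos(1-\gamma)$. For $\gamma\in[0,2]$ and $\bar\gamma\in(0,1]$, we have $\psi'(\bar\gamma)\le\bar\gamma^{-1/2}$ and
$$|\psi(\gamma)-\psi(\bar\gamma)-\psi'(\bar\gamma)(\gamma-\bar\gamma)|\le C\sqrt{\bar\gamma}\,(\gamma/\bar\gamma-1)^2 .$$
This follows from Taylor's theorem when $|\gamma/\bar\gamma-1|\le1/2$, and from $\psi(\gamma)\le C\sqrt\gamma$ otherwise. By Lemma A.1, the remainders form a negligible matrix. With (S.15), we obtain
$$\mathbb E\|G\vartheta_lG\|\le M^{o(1)},\qquad \vartheta_l(s,t)-\bar\vartheta_l=O_*(M^{-1/2})\quad(s\ne t). \tag{S.16}$$

**Hidden layers.** Define $N_0=0$ and
$$N_l(s,t)=\frac1{M^2}\sum_iD_i^l(s)D_i^l(t)\,\nabla u_i^l(s)\cdot\nabla u_i^l(t),\qquad Z_l=\sigma_w^2N_{l-1}+H_l+\frac{\mathbf 1\mathbf 1^\top}M .$$
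Condition on $\mathcal F_{l-1}$ and on the projection of $\zeta_i$ onto a plane containing $\tilde h(s)$ and $\tilde h(t)$. This fixes both gates. Only two coordinates are fixed and $\|A^{l-1}\|^2=O_*(M)$, so the inner product of the gradients has conditional mean $MZ_l(s,t)+O_*(1)$. Therefore
$$\mathbb E[N_l(s,t)\mid\mathcal F_{l-1}]=\frac{\pi-\vartheta_l(s,t)}{2\pi}Z_l(s,t)+O_*(1/M). \tag{S.17}$$

The fluctuation of $N_l(s,t)$ about this mean is $O_*(M^{-1/2})$. By Lemma A.1, the off-diagonal entries of $H_l$ are within $O_*(M^{-1/2})$ of a bounded constant. Since $0\le\sigma_w^2(\pi-\vartheta)/(2\pi)\le\chi$, the resulting recursion for $Z_l(s,t)$ is a contraction. So there are bounded deterministic numbers $\bar z_l$ with $Z_l(s,t)-\bar z_l=O_*(M^{-1/2})$ for $s\ne t$. Also $Z_l(t,t)=O_*(1)$.

It follows that $(\vartheta_l-\bar\vartheta_l\mathbf 1\mathbf 1^\top)\circ(Z_l-\bar z_l\mathbf 1\mathbf 1^\top)$ is negligible. Up to a negligible matrix, (S.17) then equals
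$$\frac{\pi-\bar\vartheta_l}{2\pi}Z_l-\frac{\bar z_l}{2\pi}\big(\vartheta_l-\bar\vartheta_l\mathbf 1\mathbf 1^\top\big).$$

Given $\mathcal F_{l-1}$, the matrix $GN_lG$ is a sum of $M$ independent positive semidefinite matrices. Each has trace at most $M^{-2}\sum_t|\nabla u_i^l(t)|^2=O_*(1)$. Put $\beta_l=\mathbb E\|GN_lG\|$. Then (F3), (S.15) and (S.16) give
$$\sqrt{\beta_l}\le\sqrt{\chi\beta_{l-1}}+M^{o(1)},\qquad\text{and hence}\qquad\beta_l\le M^{o(1)}.$$

**Output.** The $W^L$ block of $UG$ has squared norm $M\|GH_LG\|$, and the $b^L$ block vanishes. The remaining block is $\sum_iW_i^LX_i$, where $X_i=[\nabla h_i^{L-1}]G$ is $\mathcal F_{L-1}$-measurable. We have
$$\sum_iX_i^\top X_i=M^2GN_{L-1}G,\qquad\Big\|\sum_iX_iX_i^\top\Big\|\le\sum_t\|A^{L-1}(t)\|^2=O_*(M^2).$$
By (F4), $\mathbb E\|UG\|^2\le M^{1+o(1)}$. This proves the statement on mean subtraction. By (1) and Lemma A.4, it also gives $\lambda_{max}\le\chi^{-L}M^{o_P(1)}$.

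### C.2 Lower bound

Since $y_{L-1}\to\infty$, with probability tending to one some unit satisfies $|u_i^{L-1}(0)|\le\sqrt{v_{L-1}}$. Take the first such unit, and let $e$ be its gate vector.

The conditional law computed in B.2 requires only $v_l\to0$ and $l=o(M)$. The argument for (S.11) therefore gives $|\Pi e|^2/T\Rightarrow\Phi(a)\Phi(-a)>0$, where $a=r-z_0$ and $r$ is uniform on $[-1,1]$.

The block of $U$ for the incoming weights of this unit has columns $W_i^Le_t\,h^{L-2}(t)$. By Lemma A.1, $\mathrm E|h^{L-2}(t)-h^{L-2}(0)|^2=o_P(M)$. Hence
$$\lambda_{max}\ge\frac{M(W_i^L)^2}{\sigma^2}\left(\frac{q_*}2\,\frac{|\Pi e|^2}{T}-o_P(1)\right).$$
The index $i$ is independent of $W^L$, so $\sqrt MW_i^L\sim\mathcal N(0,\sigma_w^2)$. Thus $\chi^L\lambda_{max}$ is bounded away from zero in probability. Since $\chi^{-L}=M^{L/L_*}$, the theorem follows. ∎

## D Proof of Theorem 4.1

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $M$, uniformly in all indices. Write $X\prec Y$ if $X\le M^\varepsilon Y$ w.o.p. for each $\varepsilon>0$. Since $L=O(\log M)$, this notation absorbs factors $(1+\varepsilon)^L$ in which $\varepsilon$ can be taken arbitrarily small.

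### D.1 Gradients

Put $\tau(q)=\sigma_w^2\mathbb E\phi(\sqrt qz)^2+\sigma_b^2$ and $\chi(q)=\sigma_w^2\mathbb E\phi'(\sqrt qz)^2$. The map $\tau$ is bounded and increasing, and $\tau(q)/q$ is strictly decreasing. Its iterates therefore converge uniformly to $q_*$. Since $\phi\phi''\le0$, Gaussian integration by parts gives $0\le\tau'(q)\le\chi(q)$.

By Hoeffding's inequality, $|Q_{l+1}-\tau(Q_l)|\le M^{-1/3}$ w.o.p. So for each $\varepsilon>0$ there is an $l_0$ with the following property. W.o.p., all $Q_l$ are bounded, and those with $l\ge l_0$ lie in an interval on which $|\chi(q)-\chi|\le\varepsilon$.

The function $\phi'(u)^2$ decreases in $|u|$, so it is negatively correlated with $u^2$. Hence
$$\mathbb E[\phi'(u_i^l)^2w_iw_i^\top\mid\mathcal F_{l-1}]\preceq\chi(Q_l)I/M .$$
Let $X$ be an $\mathcal F_{l-1}$-measurable $M\times M$ matrix. W.o.p., $|X^\top w_i|^2\le(\log M)^2\|X\|_F^2/M$ for all $i$. Truncate at this level and apply the tail bound in (F3), to the matrices and to their traces. For $X'=D^lW^lX$ we get, w.o.p.,
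$$\|X'\|_F^2\le(\chi(Q_l)+\varepsilon)\|X\|_F^2,\qquad\|X'\|^2\le(\chi(Q_l)+\varepsilon)\|X\|^2+\frac{(\log M)^4}{M}\|X\|_F^2 .$$
Iterating from $X=I$ gives $\|B^{l,k}\|^2\prec\chi^{l-k}$. The independence of $W^L$ and the identity (S.2) then give
$$\max_i|g_i^l|^2\prec\chi^{L-l}/M,\qquad|\delta^l|^2\prec\chi^{L-l},\qquad\|J^l\|^2\prec M .$$

Let a dot denote differentiation along a unit input direction. Then $|\dot u^l|+|\dot h^l|\prec\chi^{l/2}$, simultaneously for all directions. As in (S.4), the derivative of $\nabla u^L$ is the sum of the blocks $\delta^l(\dot h^{l-1})^\top$ and the vectors
$$(J^l)^\top\big(g^l\circ\phi''(u^l)\circ\dot u^l\big),\qquad l<L .$$
Each has norm $\prec\chi^{L/2}$, so $\|\partial_x\nabla u^L\|^2\prec\chi^L$.

All these norms are at most $C^L(|x|+\sqrt M)\prod_l(1+\|W^l\|)^2$, whose moments grow polynomially in $M$. The bounds therefore also hold in every $L^p$, up to factors $M^{o(1)}$. Applying (S.14) to $\varphi=\nabla u^L$ yields
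$$\mathbb E\|UG\|^2\le M^{1+o(1)}\chi^L. \tag{S.18}$$

### D.2 Output variance

By (F6) and the bound on $B^{l-1,0}$, we have $V_l\prec\chi^l$. Sub-Gaussian concentration gives
$$|R_{l+1}-\tau(Q_l(s))+\tau(Q_l(t))|\prec\sqrt{V_l/M}.$$
For small $\varepsilon$ and $l\ge l_0$, the relevant values of $\tau'$ are at most $\chi+\varepsilon<\sqrt\chi$. It follows that $R_l^2\prec\chi^l/M$.

Fix $s\ne t$, and let $(u,u')=(u_i^l(s),u_i^l(t))$ and $d=u'-u$. By Bernstein's inequality, w.o.p.,
$$V_{l+1}=\tfrac12\sigma_w^2\,\mathbb E[(\phi(u')-\phi(u))^2\mid\mathcal F_{l-1}]+O(M^{-1/3}V_l).$$
We bound this from below in two ways.

First, restrict $u$ and $u'$ to a large fixed interval, on which $\phi'$ is bounded below. This gives $V_{l+1}\ge cV_l$, for a constant $c\in(0,1)$.

Second, we have $\phi(u')-\phi(u)=\phi'(u)d+O(d^2)$ and $\operatorname{Var}(d\mid u)\ge2V_l-C(R_l^2+V_l^2)$. These give
$$V_{l+1}\ge\big(\chi(Q_l(s))-CM^{-1/3}-C\sqrt{V_l}\big)V_l-CR_l^2 .$$

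Use the first bound for $l\le\varepsilon\log M$. For larger $l$, the estimate $V_l\prec\chi^l$ makes $V_l$ uniformly small, so the second bound gives $V_{l+1}\ge(\chi-2\varepsilon)V_l-CR_l^2$. By induction, w.o.p.,
$$V_l\ge c'M^{-\varepsilon\log(1/c)}(\chi-3\varepsilon)^l\qquad(l\le L),$$
with a constant $c'>0$. The induction closes because, for small $\varepsilon$, the right side exceeds $M^{-1/2}\chi^l$ and so dominates $R_l^2$. Hence $\chi^L\prec V_L\prec\chi^L$ for all pairs $s\ne t$.

Given $\mathcal F_{L-1}$, the variance $\sigma^2$ is a non-negative Gaussian quadratic form with mean $T^{-2}\sum_{s,t}V_L(s,t)$. By (F2), $\sigma^2=\chi^LM^{o_P(1)}$. Combining this with (1) and (S.18) gives $\lambda_{max}\le M^{o_P(1)}$. ∎
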